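# Maximum Entropy Coding Is a Universal Martin-Löf Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch of $M$ real-valued samples is to be tested against a default distribution $P$. Abolfazli et al. proposed to do this by weighting the codes of maximum entropy models, as a continuous substitute for the universal test of Kolmogorov and Martin-Löf. We show that, with suitable weights, the substitute is itself universal. If each histogram is weighted by its prefix complexity, then under every IID source the coding gain equals the Martin-Löf randomness deficiency, up to an error with exponential tails. The bound does not depend on $M$, on the dimension, or on the source, which may be uncomputable or singular. We also identify the error for each individual batch.

We then determine the worst-case price of selecting one model instead of weighting. For deficiency at most $g$ it is $\min\{\log g,\,M\log e\}$ bits, up to $O(\log M)$. Finally, when $P$ is known only through training data, the difference of two weighted codelengths is a valid test that matches every effective test. The same holds for any two effective model families.

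## I. Introduction

The problem is as follows. A default distribution $P$ on $\mathbb R^n$ is given, together with IID samples $x^M=(x_1,\dots,x_M)$, and we must decide whether the batch is out-of-distribution (OOD). In principle the answer is the randomness deficiency $d(x^M)$ of Martin-Löf's universal test [2], [3]. Up to a constant, it is at least as large as the evidence found by any effective test. However, it may use arbitrary computable relations among the samples, and it names no alternative distribution for them.

Abolfazli, Zaeri Amirani, Høst-Madsen, Zhang and Bratincsak [1] proposed a detector that does name alternatives. It attaches a maximum entropy distribution to each statistic in a list, weights the resulting codes, and reports the number of bits $G(x^M)$ saved relative to $P$. For histograms they show consistency and the detection of repeated samples. They leave open how good the combination is in general, and they single out the regime where $M$ is fixed and the statistics are arbitrarily complex.

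We ask whether such a detector can have the universality that motivated it. Let the weighting run over all rational histograms, each described with its prefix complexity. We prove the following.

1. There is an absolute constant $c$ such that $G\le d+c$ always, and
$$Q^M\{d>G+t+c\}\le t^22^{-t}$$
for every $M$, every integer $t\ge1$ and **every** distribution $Q$ (Theorem 4). One coding detector therefore matches all effective detectors, with no additional samples.
2. For each individual batch, $d=G+\delta$ up to a term logarithmic in $\delta$. Here $\delta$ is the deficiency of the batch with respect to the IID model that fits it best (Theorem 6).
3. Selecting one model can lose almost one nat per sample relative to weighting, and no more. We find the whole tradeoff between this loss and the amount of evidence (Theorems 7 and 9).
4. For any two effective model families, the difference of the weighted codelengths controls false alarms on the first family and matches every effective test on the second (Theorem 10). This covers OOD detection from training data.

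### A. Related Work

Universal tests on continuous spaces are developed in [4], [5]. Their formulas for $d$ use the complexity of a neighborhood of the whole data point, with no IID structure. The paper [5] also splits the deficiency into a class test and a second test, for infinite sequences and classes of mutually singular measures. Tests built from universal source codes are shown to be consistent in [6].

If $Q$ is itself one of the models, the standard argument [7] bounds $d-G$ by about its complexity $K(Q)$. This says nothing when $Q$ is too complex to be learned from $M$ samples. Algorithmic statistics [8] goes further. Vereshchagin and Vitányi [9] showed that a string that is typical for some model has a nearly optimal two-part description; see [10, Section 6] for restricted families. The error there is logarithmic in the bit length of the data, which is infinite for real samples. Theorems 2, 4 and 6 remove this term for weighted codes. Theorem 9 shows that it cannot be replaced by a constant for two-part codes.

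For a *given* competing code, the reverse information projection [11], [12] supplies a limit of mixtures that matches it on every model. D. Ryabko [13] matches a given predictor on a finite alphabet within $8\log M+O(\log\log M)$ bits, for all $M$ at once. Neither result supplies effective weights against the universal test, which can only be approximated from below.

For a composite null hypothesis, a difference of codelengths has in general no false alarm guarantee. The known remedy fits the null prior to the chosen alternative [12], [14, Section 3.3]. Theorem 10 needs no such fitting. In regular parametric families, two-part codes are known to come close to mixtures [15].

Two of our techniques have classical sources. Lemma 1 adapts the marginalization step in the proof of symmetry of information [16], [3]. Lemma 3 is a continuous, online form of greedy covering [17]. Greedy covering is also the tool in [13].

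## II. Methodology

As in [1], we transform the data so that $P$ is uniform on the unit cube [18]. After interleaving the binary digits of its coordinates, a sample is a point of $\Omega=\{0,1\}^{\mathbb N}$. We write $\lambda$ for the uniform measure on $\Omega$ and on $\Omega^M$, and $x$ for the batch. Integrals and densities are with respect to $\lambda$, and $\log$ is base 2.

All algorithms receive a string $z$ of side information. It contains $M$, and may contain $n$, a program for $P$, or a significance level. **No constant depends on $z$.** The constants $c$ and $C$ may change between occurrences. Throughout, $t\ge1$ is an integer and
$$\varepsilon(t)=t^22^{-t}.$$

A *step function of resolution $s$* takes nonnegative rational values and depends only on the first $s$ bits of each sample. A function is *effective* (lower semicomputable) if it is the limit of a computable nondecreasing sequence of step functions. A single program must work for all $z$ and all indices involved. We may take the $s$-th term to have resolution $s$. Effective weights are defined likewise, as increasing limits of rationals.

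We use two standard facts [3], [5]. In both, $C$ depends only on the program for the object being bounded.

* **Universal sum test.** There is an effective $u$ with $\int u\le1$ such that every effective $\varphi$ with $\int\varphi\le1$ satisfies $\varphi\le Cu$. The *randomness deficiency* is $d=\log u$. We denote the approximating step functions by $u_s$.
* **Coding theorem.** Let $K$ be prefix complexity. The weights $m_i=2^{-K(i\mid z)}$ are effective and sum to at most one. Any effective weights with $\sum_iw_i\le1$ satisfy $w_i\le Cm_i$.

### A. Coding

A *family* $\mathcal F$ is an effective sequence $f_1,f_2,\dots$ of probability densities on $\Omega^M$. Its *closure* $\overline{\mathcal F}$ consists of the total variation limits of mixtures of its members. For example, the Gaussian, Gamma and von Mises–Fisher models of [1] with rational parameters form a family, and its closure contains these models with all real parameters.

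The weighted code and its gain are
$$\xi=\sum_i m_if_i,\qquad G=\log\xi .\tag{1}$$
This is the weighted detector of [1] with two changes. The sum runs over the rational values of each statistic as well as over the statistics, and $K$ replaces the Elias code and the parameter code. Since $\xi$ is effective and $\int\xi\le1$,
$$G\le d+c,\qquad \lambda\{G\ge\tau\}\le2^{-\tau}.\tag{2}$$

To reverse the first inequality, we divide the mass of $u$ among the models.

**Lemma 1.** *For every family there are effective functions $a_i$ with $\int a_i\le Cm_i$ such that, for all $i$ and $t$,*
$$a_i(x)\ge\frac{2^t}{2t^2}\,m_if_i(x)\qquad\text{whenever }u(x)>2^t\xi(x).$$

*Proof.* Let $m_{i,s}\uparrow m_i$ and $f_{i,s}\uparrow f_i$ be computable approximations, with $m_{i,s}=0$ for $i>s$. Put $\xi_s=\sum_im_{i,s}f_{i,s}$ and
$$a_{i,t}=\sup_s\ 2^tm_{i,s}f_{i,s}\,\mathbf 1\{2^t\xi_s\le u_s\}.$$
These functions are effective.

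Fix $x$, and call $s$ admissible if $2^t\xi_s(x)\le u_s(x)$. Admissibility does not depend on $i$, and $m_{i,s}f_{i,s}(x)$ is nondecreasing in $s$. Hence, with $\sup\emptyset=0$,
$$\sum_ia_{i,t}(x)=\sup_{s\text{ admissible}}2^t\xi_s(x)\le u(x).$$
If $u(x)>2^t\xi(x)$, all large $s$ are admissible, so $a_{i,t}(x)=2^tm_if_i(x)$.

Let $a_i=\sum_ta_{i,t}/(2t^2)$. Then $\sum_ia_i\le u$, so the numbers $\int a_i$ are effective weights with sum at most one. The coding theorem gives $\int a_i\le Cm_i$. ∎

**Theorem 2.** *For every family $\mathcal F$ there is a constant $c$ such that, for all $\nu\in\overline{\mathcal F}$ and all $t$,*
$$\nu\{d>G+t+c\}\le\varepsilon(t).$$

*Proof.* Integrate Lemma 1 over $B_t=\{u>2^t\xi\}$:
$$\frac{2^t}{2t^2}\,m_i\int_{B_t}f_i\le Cm_i .$$
The weight $m_i$ cancels, leaving $\int_{B_t}f_i\le2C\varepsilon(t)$ for every $i$. This inequality passes to mixtures and to total variation limits. Finally, $2C\varepsilon(t+c)\le2C(1+c)^22^{-c}\varepsilon(t)\le\varepsilon(t)$ for a large enough integer $c$. ∎

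Thus, for any effective list of statistics, weighting matches the universal test on data from any of the models, however complex that model is.

### B. Histogram

From here until Section IV, the family consists of the densities
$$f_R(x)=\prod_{j=1}^M r(x_j),$$
where $R$ is a histogram with $2^s$ equal bins, for some $s\ge0$, with rational bin probabilities and density $r$. These are the maximum entropy distributions for bin frequencies. All constants attached to this family are absolute.

Theorem 2 now covers every $Q$ that has a density. OOD data need not have one, since it may lie on a manifold or a fractal. Such laws are not total variation limits of histograms, so we need a second construction.

**Lemma 3.** *Let $\beta>0$ be rational. For each $s$, let $\mathcal H_s$ be a computable finite set of histograms with $2^s$ bins. There are weights $v_R$, effective uniformly in $\beta$, with $\sum_Rv_R\le1/\beta$, and step functions $h_s\le\sum_Rv_Rf_R$ of resolution $s$, such that*
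$$R^M\{h_s<u_s\}\le\beta\qquad\text{for all }R\in\mathcal H_s .$$

*Proof.* Start with zero weights, and let $h$ denote the current value of $\sum_Rv_Rf_R$. At stage $s$, process each $R\in\mathcal H_s$ once. For $\theta\ge0$ put
$$\psi(\theta)=R^M\{h+\theta f_R<u_s\}.$$
This function is nonincreasing, right-continuous and eventually zero. It is piecewise constant, with finitely many computable rational breakpoints. Add to $v_R$ the least $\theta$ for which $\psi(\theta)\le\beta$.

Let $h_s$ be the value of $h$ at the end of the stage. Since $h$ only increases, each inequality obtained during the stage still holds for $h_s$.

To bound the total weight, consider $\Phi=\int\min(h,u_s)$, which lies in $[0,1]$. Adding $\theta$ to $v_R$ increases $\Phi$ by
$$\int_0^\theta\psi(y)\,dy\ge\beta\theta .$$
Passing from $u_s$ to $u_{s+1}$ does not decrease $\Phi$. The total weight added is therefore at most $1/\beta$. ∎

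**Theorem 4.** *There is an absolute constant $c$ such that, for every $M$, every Borel probability measure $Q$ on $\Omega$, and every $t$,*
$$Q^M\{d>G+t+c\}\le\varepsilon(t).$$
*In particular, $E_{Q^M}|d-G|$ is bounded by an absolute constant, with the convention $\infty-\infty=0$.*

*Proof.* Let $\mathcal H_s$ consist of the histograms with $2^s$ bins whose probabilities are multiples of $4^{-s}$. For each $t$, apply Lemma 3 with $\beta=\varepsilon(t)$, obtaining weights $v_{R,t}$ and functions $h_{s,t}$.

The weights $\sum_t2^{-t-1}v_{R,t}$ are effective, and their sum over $R$ is at most $\sum_t1/(2t^2)<1$. The coding theorem gives $v_{R,t}\le C2^{t+1}m_R$, and hence
$$h_{s,t}\le C2^{t+1}\xi\qquad\text{for all }s.\tag{3}$$

Some $R\in\mathcal H_s$ agrees with $Q$ to within $4^{-s}$ on each bin. Then $R^M$ and $Q^M$ differ by at most $M2^{-s}$ on any event of resolution $s$. Therefore
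$$Q^M\{h_{s,t}<u_s\}\le\varepsilon(t)+M2^{-s}.$$
If $u(x)>C2^{t+1}\xi(x)$, then (3) shows that $h_{s,t}(x)<u_s(x)$ for all large $s$. Fatou's lemma gives $Q^M\{u>C2^{t+1}\xi\}\le\varepsilon(t)$. The bound on the expectation follows by summing over $t$ and using (2). ∎

**Corollary 5.** *Let $z$ contain an integer $k$, and let $E$ be a rejection region with effective indicator and $\lambda(E)\le2^{-k}$. The detector $G\ge k-t-c$ has false alarm and detection probabilities*
$$P_{FA}\le2^{-k+t+c},\qquad P_D\ge Q^M(E)-\varepsilon(t)\quad\text{for every }Q .$$
*The constant depends only on the program for $E$.*

*Proof.* Since $2^k\mathbf 1_E\le Cu$, we have $d\ge k-\log C$ on $E$. Apply Theorem 4 and (2). ∎

For example, $O(\sqrt b)$ samples suffice to detect a fixed total variation distance from uniformity on $b$ bins [19]. With $b$ included in $z$, the weighted code inherits this rate. It detects such deviations long before the histogram can be estimated.

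We next identify the difference $d-G$ for an individual batch. For a histogram $R$ and an integer $\kappa$, let $u(\cdot\mid R,\kappa)$ be the universal sum test for the computable measure $R^M$, given $R,\kappa,z$. That is, it dominates, up to a constant factor, every function $\varphi$ that is effective in these inputs and satisfies $\int\varphi f_R\le1$. Define
$$\delta(x)=\inf_R\ \log u\big(x\mid R,K(R\mid z)\big).$$
As in [8], the test is given the complexity of the model along with the model. Thus $\delta(x)$ is small when $x$ is a typical sample from some histogram, with no charge for its complexity. We always have $\delta\ge-c$.

**Theorem 6.** *For every $M$ and every $x\in\Omega^M$,*
$$G+\delta-c\ \le\ d\ \le\ G+\delta+2\log(2+|\delta|)+c .$$

*Proof.* With $0\cdot\infty=0$, the function
$$\sum_R\ \sum_{\kappa\ge K(R\mid z)}2^{-\kappa-1}f_R\,u(\cdot\mid R,\kappa)$$
is effective and has integral at most one. It is at least $\xi2^{\delta}/2$. This proves the first inequality.

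For the second, take $a_R$ and $C$ from Lemma 1. Put $\varphi=2^\kappa a_R/(Cf_R)$ where $f_R>0$, and $\varphi=\infty$ elsewhere. This is effective because $f_R$ is a step function. Stop its approximation if the integral against $f_R$ is about to exceed one. The result is a test for every $\kappa$, and no stopping occurs when $\kappa=K(R\mid z)$.

If $d>G+t$, Lemma 1 gives $\varphi(x)\ge2^t/(2Ct^2)$ for this $\kappa$ and every $R$. Hence
$$t-2\log t\le\delta+c .$$
Since $t-2\log t\ge t/2-3$, we get $t\le2(\delta+c+3)$. Substituting this in the logarithm gives $t\le\delta+2\log(2+|\delta|)+c$. This holds for every $t\ge1$ with $d>G+t$, and the claim follows. If there is no such $t$, it follows from $\delta\ge-c$. ∎

The only evidence missed by the code is therefore evidence that the batch is not IID at all. Such evidence can occur. For lexicographic order, $M!\,\mathbf 1\{x_1<\dots<x_M\}$ is a test for every $R^M$. So for atomless $Q$ we have $d\ge G+\log M!-c$ with probability at least $1/M!$. The exponential rate in Theorem 4 cannot be improved.

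## III. Weighting and Model Selection

The other detector in [1] uses only the best model, as in two-part minimum description length. Its gain is
$$G_{\rm sel}=\sup_R\log(m_Rf_R)\le G .$$
In [1, Theorem 6], weighting needs fewer repeated samples than selection. We now determine how far apart the two can be. Put
$$\Gamma_M=\log\frac{M^M}{M!}=M\log e-O(\log M),\qquad \Gamma_M\le M\log e .$$

**Theorem 7.** *There is an absolute constant $c$ such that the following hold for all $M$ and $t$.*

*(a) For every $Q$, we have $Q^M\{d>G_{\rm sel}+\Gamma_M+t+c\}\le2^{-t}$. Also, $d\le G_{\rm sel}+M\log M+c$ for every $x$.*

*(b) For every $Q$ with a density and every integer $k\ge1$,*
$$Q^M\{d>k,\ G_{\rm sel}<k-t-c\}\le\varepsilon(t).$$

*Proof.* (a) Let $\bar u$ and $\bar u_s$ be the averages of $u$ and $u_s$ over the permutations of the samples, with $\bar u_0=0$. For $k\in\mathbb Z$, the set $\{\bar u_s>2^k\}\setminus\{\bar u_{s-1}>2^k\}$ is a disjoint union of type classes for the partition into $2^s$ bins.

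For each such class $T$, with bin counts $n_j$, add weight $2^{k-1}\lambda(T)$ to the histogram $R$ with probabilities $n_j/M$. These weights are effective, and their total is
$$\sum_k2^{k-1}\lambda\{\bar u>2^k\}\le\int\bar u\le1 .$$
For $x\in T$,
$$f_R(x)\lambda(T)=R^M(T)=\frac{M!}{M^M}\prod_j\frac{n_j^{n_j}}{n_j!}\ge2^{-\Gamma_M}.$$
By the coding theorem, $G_{\rm sel}\ge\log\bar u-\Gamma_M-c$ everywhere.

Among the permutations of any batch, at most a fraction $2^{-t}$ satisfy $u>2^t\bar u$. Since $Q^M$ is permutation invariant, the first claim follows. The second follows from $u\le M!\,\bar u$.

(b) Fix $k$ and $t$. Put $E_k=\{u>2^k\}$, $E_{k,s}=\{u_s>2^k\}$ and $\beta=\varepsilon(t)$. Start with $W=\emptyset$, and run through all pairs $(S,s)$, where $S\subset\Omega$ is a nonempty finite union of bins. If
$$\lambda\big((S^M\cap E_{k,s})\setminus W\big)>\beta\lambda(S)^M,$$
choose $S$ and add $S^M$ to $W$. The newly covered parts of $E_k$ are disjoint, so the chosen sets satisfy $\sum\lambda(S)^M\le\lambda(E_k)/\beta$.

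For each chosen $S$, add weight $2^{k-t-2}\lambda(S)^M$ to the uniform distribution on $S$. Over all $k$ and $t$ the total weight is at most
$$\sum_t\frac1{4t^2}\sum_k2^k\lambda(E_k)<1 .$$
The coding theorem therefore gives $G_{\rm sel}\ge k-t-c$ on the final set $W$.

It remains to bound $Q^M(F)$ for $F=E_k\setminus W$. Letting $s\to\infty$ in the selection rule shows that
$$\lambda(S^M\cap F)\le\beta\lambda(S)^M\qquad\text{for every }S.\tag{4}$$
First let the density $q$ of $Q$ be a step function with dyadic values, bounded by a power of two $B$. For large $s$, use the bits after position $s$ to define a finite union of bins $S_s$ whose conditional probability given the first $s$ bits is $q/B$.

The uniform distribution on $S_s^M$ agrees with $Q^M$ on events of resolution $s$, and both have density at most $B^M$. The set $F$ can be approximated in $\lambda$-measure by events of finite resolution. So $\lambda(S_s^M\cap F)/\lambda(S_s)^M\to Q^M(F)$, and (4) gives $Q^M(F)\le\beta$. Such $q$ are dense in $L^1$ among all densities, which completes the proof. ∎

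By (a) and (2), both gains are infinite exactly when $d$ is infinite. This includes every batch with a repeated sample, so the particular separation in [1] disappears with the present weights. By (b), selection also matches the universal test at any fixed threshold, for sources with a density.

Selection can nevertheless report much less evidence than weighting, whatever models and weights it uses. The reason is that the log-likelihood of one IID model is a sum over the samples. We construct a mixture whose log-likelihood is rarely close to any such sum.

Let $M\ge2$, and let $g$ be a power of two with $1\le g\le M^M/M!$. Let $V$ be a set of labels whose size is a power of two with $M^3\le|V|<2M^3$. Suppose each $M$-element set $A\subset V$ is assigned an integer $\ell_A$. Call $M$ pairs $(a_j,\rho_j)\in V\times\mathbb R$ *matched* if their labels are distinct and
$$\Big|\sum_j\rho_j-\ell_{\{a_1,\dots,a_M\}}\Big|\le2M .$$

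**Lemma 8.** *There are integers $\ell_A\in\{1,\dots,g\}$, computable from $M$ and $g$, such that $M$ IID pairs from any distribution on $V\times\mathbb R$ are matched with probability at most $8M^4/g$.*

*Proof.* Put $L=M^2$. It suffices to ensure that, in every list of $L$ pairs, at most a fraction $8M^4/g$ of the $M$-element index sets are matched. The claim then follows by drawing the list IID and taking expectations.

Choose the $\ell_A$ independently and uniformly from $\{1,\dots,g\}$, and fix a list. By the arithmetic–geometric mean inequality, at most $(L/M)^M=M^M$ index sets have a given label set $A$. Let $Y_A$ be the number of these that are matched, divided by $M^M$. The $Y_A$ are independent and lie in $[0,1]$. Their sum $Y$ satisfies
$$EY\le\binom LM\frac{4M+1}{gM^M},\qquad Ee^Y\le e^{2EY}.$$
Hence $\Pr\{Y>2EY+3M^4\}\le e^{-3M^4}$.

As a function of $(\ell_A)$, the variable $Y$ is determined by the labels and by the signs of $\sum_{j\in J}\rho_j-y$. Here $|J|=M$, and $y$ is an integer in $[1-2M,g+2M]$. These conditions define $H\le M^{2M}(g+4M)\le3e^MM^{2M}$ hyperplanes in $\mathbb R^L$. Such an arrangement has at most $\sum_{i\le L}2^i\binom Hi\le(2H+1)^L$ sign patterns. The number of cases is thus at most
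$$\big(|V|(2H+1)\big)^L\le\big(18e^MM^{2M+3}\big)^{M^2}<e^{3M^4}.$$
By the union bound, some choice of $(\ell_A)$ has $Y\le2EY+3M^4$ for all lists.

Since $\binom LM\ge M^{2M}/(2\,M!)$, the matched fraction is then at most
$$\frac{2(4M+1)}g+6M^4\frac{M!}{M^M}\le\frac{8M^4}g .$$
This last property can be checked by finitely many linear feasibility problems, so exhaustive search finds suitable $\ell_A$. ∎

**Theorem 9.** *Let $M$ and $g$ be as above. Let $r_1,r_2,\dots$ be any densities on $\Omega$, and let $w_i>0$ satisfy $\sum_iw_i\le1$. Neither needs to be effective. Put*
$$G'(x)=\sup_i\ \log\Big(w_i\prod_jr_i(x_j)\Big).$$
*There is a histogram $Q$ such that, with $Q^M$-probability at least $1-2/M$,*
$$d\le g+2M\qquad\text{and}\qquad G-G'\ge\log g-6\log M-c .$$

*Proof.* Take $\ell_A$ from Lemma 8. For each label $a\in V$ and each $M$-element set $A$, choose a string $\omega_{a,A}$ of $\ell_A$ bits. Choose the whole collection uniformly, subject to the bitwise parity constraints
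$$\bigoplus_{a\in A}\omega_{a,A}=0\qquad\text{for every }A .$$
A sample from the histogram $Q_\omega$ consists of a uniform label $a$, then all the strings $\omega_{a,A}$ in a fixed order, then fair bits. Let $\zeta$ be the density of the mixture $E_\omega Q_\omega^M$.

Suppose the labels of $x$ are distinct and form the set $A$. For $A'\ne A$, the constraint for $A'$ involves an unobserved label, so the $M$ observed strings indexed by $A'$ are independent and uniform. The strings indexed by $A$ are uniform subject to their constraint. Hence
$$\log\zeta(x)=\ell_A\qquad\text{if }\zeta(x)>0 .\tag{5}$$

The finite mixture $\zeta$ is computable from $M$ and $g$, and there are at most $2M$ possible values of $g$. By the coding theorem,
$$G\ge\log\zeta-\log M-c .\tag{6}$$

Now draw $x$ from $\zeta$. The labels fail to be distinct with probability at most $1/(2M)$. Both $u$ and $2^{G'}$ have integral at most one. So each of the events $d>\log\zeta+2M$ and $G'>\log\zeta+2M$ has probability at most $4^{-M}$.

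Put $\Delta=\log g-5\log M-3\le2M$. Suppose none of these three events occurs, but $G'>\log\zeta-\Delta$. Then for some $i$,
$$\zeta(x)<2^\Delta w_i\prod_jr_i(x_j).$$
By (5), the pairs formed by the labels and the numbers $\rho_j=\log r_i(x_j)+(\log w_i)/M$ are matched. Under $r_i$ these pairs are IID. Lemma 8 therefore bounds the probability of this case by
$$2^\Delta\sum_iw_i\,\frac{8M^4}g\le\frac1M .$$

The four probabilities sum to at most $2/M$. Outside these events, $d\le g+2M$ and $G'\le\log\zeta-\Delta$. Together with (6), this gives the two stated inequalities. Since $\zeta$ is an average of the laws $Q_\omega^M$, they hold with probability at least $1-2/M$ under some $Q_\omega^M$. ∎

Theorems 7 and 9 match. Let $g\ge4M$ now be arbitrary, and consider batches with $d\le g$ from a source with a density. If $\log g\le\Gamma_M$, apply Theorem 7(b) to all $k\le g$, with $t=\lceil\log g+3\log M\rceil$. Batches with $d\le1$ are covered by $G_{\rm sel}\ge-c$. If $\log g>\Gamma_M$, apply Theorem 7(a) with $t=\lceil\log M\rceil$. In either case, outside an event of probability $O(1/M)$,
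$$G-G_{\rm sel}\le\min\{\log g,\ M\log e\}+O(\log M).$$
Theorem 9, applied with the largest power of two not exceeding $\min\{g/2,\,M^M/M!\}$, attains this bound up to $O(\log M)$.

## IV. Unknown Default Model, $P$

In applications, $P$ is known only through training data $y^N$. The null hypothesis is then composite: the training data and the test batch have the same unknown distribution. We treat composite hypotheses in general, with $\lambda$ now serving only as a reference measure.

Let $\mathcal F_0$ and $\mathcal F_1$ be two families on the same space, with weighted codes $\xi_0$ and $\xi_1$ as in (1). The difference of their codelengths is
$$D=\log(\xi_1/\xi_0).$$
Both codes are finite almost everywhere, and $\xi_j>0$ almost surely under each law in $\overline{\mathcal F_j}$. So $D$ is almost surely defined under either hypothesis.

**Theorem 10.** *(a) There is a constant $c$, depending only on the two families, such that for all $t$,*
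$$\nu\{D>t+c\}\le\varepsilon(t)\qquad\text{for all }\nu\in\overline{\mathcal F_0}.$$

*(b) Let $\varphi$ be any effective function with $\int\varphi f\le1$ for all $f\in\mathcal F_0$. There is a constant $c$, depending only on the families and the program for $\varphi$, such that for all $t$,*
$$\nu\{\log\varphi>D+t+c\}\le\varepsilon(t)\qquad\text{for all }\nu\in\overline{\mathcal F_1}.$$

*Proof.* (a) We have $\xi_1\le Cu$. By Theorem 2 for $\mathcal F_0$, we have $u\le2^{t+c}\xi_0$ outside an event of $\nu$-probability at most $\varepsilon(t)$.

(b) The function $\varphi\xi_0$ is effective, and $\int\varphi\xi_0\le\sum_im_i\le1$. Hence $\varphi\xi_0\le Cu$. By Theorem 2 for $\mathcal F_1$, we have $u\le2^{t+c}\xi_1$ outside an event of $\nu$-probability at most $\varepsilon(t)$. ∎

This is an approximate Neyman–Pearson lemma for composite hypotheses. One likelihood ratio is valid on the whole null hypothesis and matches every effective test on the whole alternative. Each of its two codes is chosen without reference to the other.

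For OOD detection, map $\mathbb R^n$ onto the open unit cube by any fixed computable diffeomorphism, and work on $\Omega^{N+M}$. Let $\mathcal F_0$ consist of the laws $R^{N+M}$ and $\mathcal F_1$ of the laws $R^N\times\tilde R^M$, where $R$ and $\tilde R$ are rational histograms. Their closures contain $P^{N+M}$ and $P^N\times Q^M$ for all $P$ and $Q$ with densities.

Part (a) then bounds the false alarm probability for every such $P$, even when $N$ is far too small to learn it. Now let $E$ be any rejection region with effective indicator and false alarm probability at most $2^{-k}$ for all such $P$, with $k$ included in $z$. Part (b) with $\varphi=2^k\mathbf 1_E$ shows that the detector $D\ge k-t-c$ has detection probability at least that of $E$ minus $\varepsilon(t)$, for every pair $(P,Q)$ with densities.

Weighting is essential in Theorem 10. Take $\mathcal F_0$ to be the IID histograms, and let $\mathcal F_1$ contain the mixture $\zeta$ of Theorem 9 for the largest $g$. If $\xi_0$ is replaced by a two-part code, then under some null law the statistic exceeds $M\log e-O(\log M)$ with probability at least $1-2/M$.

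## V. Conclusion, Limitations, and Future Work

On IID data, a weighted maximum entropy code can recover the universal Martin-Löf test to within a bounded expected number of bits, at every sample size and in every dimension. The same construction gives a valid and universal test when the default model is unknown. Model selection can lose up to one nat of evidence per sample.

Like the universal test itself, the weights can only be approximated from below, and the constants depend on the universal machine. The results do not show that the particular weights used in the experiments of [1] are optimal. Our weights also depend on the side information. For $z=M$, removing that dependence costs at most $K(M)+O(1)=O(\log M)$ bits.

Theorem 7(b) and the application in Section IV assume densities. We do not know whether the factor $t^2$ in $\varepsilon(t)$ is necessary. The main practical question left open is whether efficient tests can be matched by weighted codes that are efficient to evaluate.

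## References

[1] M. Abolfazli, M. Zaeri Amirani, A. Høst-Madsen, J. Zhang, and A. Bratincsak, "Out-of-distribution detection using maximum entropy coding," arXiv:2404.17023, 2024.

[2] P. Martin-Löf, "The definition of random sequences," *Information and Control*, vol. 9, 1966.

[3] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 3rd ed. Springer, 2008.

[4] P. Gács, "Uniform test of algorithmic randomness over a general space," *Theoretical Computer Science*, vol. 341, 2005.

[5] L. Bienvenu, P. Gács, M. Hoyrup, C. Rojas, and A. Shen, "Algorithmic tests and randomness with respect to a class of measures," arXiv:1103.1529, 2011.

[6] B. Ryabko and J. Astola, "Universal codes as a basis for time series testing," arXiv:cs/0602084, 2006.

[7] P. Vitányi and M. Li, "Minimum description length induction, Bayesianism, and Kolmogorov complexity," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

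[8] P. Gács, J. Tromp, and P. Vitányi, "Algorithmic statistics," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[9] N. Vereshchagin and P. Vitányi, "Kolmogorov's structure functions and model selection," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[10] N. Vereshchagin and A. Shen, "Algorithmic statistics: forty years later," arXiv:1607.08077, 2016.

[11] J. Q. Li, *Estimation of Mixture Models*, Ph.D. thesis, Yale University, 1999.

[12] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. Royal Statistical Society B*, vol. 86, 2024.

[13] D. Ryabko, "Finite-time optimality of Bayesian predictors," arXiv:1812.08292, 2018.

[14] P. Grünwald and T. Roos, "Minimum description length revisited," arXiv:1908.08484, 2019.

[15] C. S. Wallace and P. R. Freeman, "Estimation and inference by compact coding," *J. Royal Statistical Society B*, vol. 49, 1987.

[16] P. Gács, "On the symmetry of algorithmic information," *Soviet Mathematics Doklady*, vol. 15, 1974.

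[17] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

[18] M. Rosenblatt, "Remarks on a multivariate transformation," *Annals of Mathematical Statistics*, vol. 23, 1952.

[19] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.
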